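# ROBUST COMPRESSIVE RETRIEVAL OF SEVERAL SHIFTS OF AN ARBITRARY SIGNAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a received signal of length $N$ is a noisy weighted sum of $s$ cyclic shifts of a known reference signal. We ask how many of its Fourier coefficients are needed to fit these echoes almost as well as from the whole signal. The fit is measured by least squares with a ridge term of relative size $N^{-\nu}$, for any fixed $\nu\ge1$. The sampled indices may be random and may depend on the reference, but not on the received signal. Our main result is that, for fixed $s$ and $\varepsilon$, $N^{o(1)}$ coefficients give a $(1+\varepsilon)$-optimal fit with probability $9/10$. Nothing is assumed about the reference, the separation of the shifts, or the noise. Two lower bounds complement this result. Already for two shifts, some references require more than any power of $\log N$ coefficients. For every $\delta>0$, some references require $N^{1-\delta}$ coefficients once $s$ is a suitable power of $\log N$.

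**Index Terms**— Shift Retrieval, Compressive Sensing, Fourier Transform, Multipath, Leverage Scores, Determinant Method

## 1. INTRODUCTION

In radar, sonar and room acoustics, a known pulse usually reaches the sensor along several paths. Compressive receivers estimate the resulting delays from a small number of Fourier coefficients [1]. Which coefficients are informative depends on the pulse, whose spectrum may be uneven and may vanish on an irregular set.

We study the following problem. A nonzero *reference signal* $\boldsymbol a\in\mathbb C^N$ is given and may be preprocessed. The *received signal* is $\boldsymbol b=\boldsymbol a*\boldsymbol h+\boldsymbol z$. Here $\boldsymbol z$ is arbitrary noise and $\boldsymbol h$ is *$s$-sparse*, that is, it has at most $s$ nonzero entries. Thus $\boldsymbol a*\boldsymbol h=\sum_\ell h_\ell C_\ell(\boldsymbol a)$ is a weighted sum of cyclic shifts $C_\ell(\boldsymbol a)$. With all of $\boldsymbol b$ available, one minimizes

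$$J(\boldsymbol h):=\|\boldsymbol b-\boldsymbol a*\boldsymbol h\|^2+N^{-\nu}\|\boldsymbol a\|^2\|\boldsymbol h\|^2\tag{1}$$

over all $s$-sparse $\boldsymbol h$. The exponent $\nu\ge1$ is fixed throughout and may be arbitrarily large, so the second term acts as a polynomially small precision floor.

An *$m$-sample method* chooses at most $m$ indices $k$, possibly at random, knowing $\boldsymbol a$ but not $\boldsymbol b$. It reads the corresponding Fourier coefficients $B_k$ and returns an $s$-sparse $\widehat{\boldsymbol h}$. It has *factor* $\kappa$ if, for every $\boldsymbol b$, we have $J(\widehat{\boldsymbol h})\le\kappa\min J$ with probability at least $9/10$.

Without noise, very few coefficients can suffice. Ohlsson et al. [2] recover one shift from one suitable coefficient. Clausen and Kurth [3] use the Bézout identity to work with any set of nonvanishing coefficients whose indices have greatest common divisor 1. They also recover the sum of two shifts from one nonvanishing coefficient with index coprime to $N$. For prime $N$, any $2s$ indices in the support of the reference spectrum determine $s$ weighted shifts [4].

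With noise, the results of [2, 3, 5] concern a single shift. For several shifts, sampling bounds are known for flat spectra [6], under a Riesz basis condition [7], and for uniform, Gaussian and Laplace spectral densities [8, 9]. For an arbitrary reference, sparsification of Cayley graphs [10] yields $O(\log N)$ weighted frequencies that approximately preserve all distances $\|C_\ell(\boldsymbol a)-C_r(\boldsymbol a)\|$. This again compares single shifts. We know of no earlier subpolynomial bound for two or more shifts of an arbitrary reference.

Our main result, Theorem 9, states that **for fixed $s$ and $\varepsilon>0$, every reference admits an $N^{o(1)}$-sample method with factor $1+\varepsilon$.** This is a bound on the number of coefficients. The decoder is an exhaustive search, and we do not obtain an explicit rate for the $o(1)$.

Section 2 shows that $N^{o(1)}$ cannot be replaced by a power of $\log N$, and that the theorem fails when $s$ is a large power of $\log N$. The obstruction is a large set of frequencies, each of which can be isolated from the others by a sparse filter. Sections 3 and 4 prove that such sets have size $N^{o(1)}$ when the sparsity is fixed. The nearest analogue we know is the bound on matching vector families that Bhowmick, Dvir and Lovett [11] derived from the polynomial Freiman–Ruzsa conjecture. We use instead the determinant method of Bombieri, Pila and Wilkie [12, 13], which Habegger [14] applied to small sums of roots of unity. Section 5 derives the retrieval method.

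**Notation:** We write $e(x)=\exp(2\pi\mathrm ix)$ and $\omega=e(1/N)$. The Fourier coefficients of $\boldsymbol a$ are $A_k=\sum_n a_n\omega^{kn}$, and likewise for other signals. The norm $\|\cdot\|$ is Euclidean, while "within" refers to the maximum norm. The fractional part of $x$ is $\{x\}$. For $x\in\mathbb Z_N$, $|x|_N$ is the distance from $x/N$ to the nearest integer. We put $[n]=\{1,\dots,n\}$. Implied constants may depend on fixed parameters but never on $N$, which is assumed to be large.

## 2. LOWER BOUNDS FOR TWO AND FOR MANY SHIFTS

Both lower bounds use pairs of echo patterns that differ essentially at one frequency only.

**Lemma 1.** Let $\boldsymbol A$ be the indicator vector of a set $K\subseteq\mathbb Z_N$ of size $M$. Suppose that for every $i\in K$ there are $s$-sparse $\boldsymbol h^+,\boldsymbol h^-$ such that $f(k)=H_k^+-H_k^-$ satisfies, uniformly in $i$,

$$|f(i)|=\Omega(1),\qquad\sum_{k\in K\setminus\{i\}}|f(k)|^2=o(1),\qquad MN^{-\nu}\|\boldsymbol h^\pm\|^2=o(1).$$

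Then every method with a fixed factor $\kappa$ needs at least $M/2$ samples.

**Proof.** Otherwise some $i\in K$ is read with probability less than $1/2$. Let $\boldsymbol b^+=\boldsymbol a*\boldsymbol h^+$. Obtain $\boldsymbol b^-$ from it by changing the $i$th Fourier coefficient to $H_i^-$. By Parseval's identity,

$$NJ(\boldsymbol h)=\sum_k|B_k-A_kH_k|^2+MN^{-\nu}\|\boldsymbol h\|^2.$$

On input $\boldsymbol b^\pm$, this is $o(1)$ at $\boldsymbol h^\pm$. A successful output must therefore satisfy $\widehat H_i=H_i^\pm+o(1)$, and no output is successful for both inputs. The two inputs are indistinguishable unless $i$ is read. Hence the two success probabilities sum to less than $3/2$, a contradiction. □

The first construction uses the set systems of Frankl–Wilson and Grolmusz [15, 16], together with a product filter as in Efremenko's codes [17].

**Theorem 2.** Fix $r\ge2$ and $\kappa\ge1$, and let $s\ge2^{r-1}$. For every large $N$ there is a reference for which every method with factor $\kappa$ needs

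$$\exp\left(\Omega\left(\frac{(\log\log N)^r}{(\log\log\log N)^{r-1}}\right)\right)$$

samples. In particular, no power of $\log N$ suffices for two shifts.

**Proof.** Let $\pi_1<\dots<\pi_r$ be the first $r$ primes. For a large integer $q$, let $q_j$ be the power of $\pi_j$ with $q<q_j\le\pi_jq$. Put $w=q^r$ and consider all $M=\binom{w^2}{w}$ subsets of $[w^2]$ of size $w$. For two such sets define

$$g_j(X,Y)=\binom{|X\setminus Y|+q_j-1}{q_j-1}.$$

By Lucas' theorem, $g_j(X,Y)$ is $1$ modulo $\pi_j$ if $q_j$ divides $|X\setminus Y|$, and is $0$ modulo $\pi_j$ otherwise. All $r$ residues are $1$ when $X=Y$. Since $\prod_jq_j>w$, at least one is $0$ when $X\ne Y$.

As an integer-valued polynomial in $|X\cap Y|$, $g_j$ is an integer combination of the $\binom{|X\cap Y|}{n}$ with $n<q_j$. Let $v_Y\in\{0,1\}^D$ record which sets of fewer than $\pi_rq$ elements are contained in $Y$. Then $g_j(X,Y)=\langle u_{X,j},v_Y\rangle$ for an integer vector $u_{X,j}$, and $\log D=O(q\log q)$.

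Put $Q=DM$. Taking $q$ to be a sufficiently small constant times $\log\log N/\log\log\log N$, rounded down, ensures $Q^D\le N$. Let $K$ consist of the distinct numbers $k_Y=\sum_{n<D}v_{Y,n}Q^n$.

For every $\theta\in\mathbb R^D$ there is an $\ell$ such that $\ell Q^n/N$ is within $2/Q$ of $\theta_n$ modulo 1 for all $n<D$. Indeed, round $\sum_n\lfloor Q\{\theta_n\}\rfloor Q^{-n-1}$ to a multiple of $1/N$. With $\theta=u_{X,j}/\pi_j$ we obtain $\ell_j$ such that $\ell_jk_Y/N$ is within $2/M$ of $g_j(X,Y)/\pi_j$ modulo 1, for all $Y$. Hence

$$f(k)=\prod_{j=1}^r(1-\omega^{\ell_jk})$$

satisfies $|f(k_X)|=\Omega(1)$ and $|f(k_Y)|=O(1/M)$ for $Y\ne X$. Its $2^{r-1}$ positive terms define $\boldsymbol h^+$, and its $2^{r-1}$ negative terms define $\boldsymbol h^-$. As $w^w\le M\le w^{2w}=N^{o(1)}$, Lemma 1 applies and gives the stated bound. □

For $r=2$, both patterns are sums of two shifts with unit weights, the case solved without noise in [3]. For many shifts we use Behrend's choice of lattice points on a sphere, as in [18], and split the points into digits.

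**Theorem 3.** Fix an integer $L\ge1$ and $\kappa\ge1$. Let $R=\lceil\log_2N\rceil$ and $s\ge(16R^{L+3})^L$. For every large $N$ there is a reference for which every method with factor $\kappa$ needs $N^{L/(L+2)-o(1)}$ samples.

**Proof.** Put $Q=8R^{L+2}$ and $n=\lfloor\log N/\log Q\rfloor-2\le R$. Some sphere about the origin contains a set $V\subseteq\{0,\dots,R^L-1\}^n$ with

$$|V|\ge R^{Ln}/(nR^{2L})=N^{L/(L+2)-o(1)}.$$

Let $K$ consist of the numbers $k_v=\sum_{j<n}v_jQ^j$ with $v\in V$.

For $u\in\{0,\dots,R-1\}^n$, let $\ell(u)/N$ be a multiple of $1/N$ nearest to $\sum_ju_jQ^{-j-1}$. Multiplying out shows that $\ell(u)(k_{v'}-k_v)/N$ equals $\langle u,v'-v\rangle/Q$ modulo 1, up to an error of at most

$$nR^{L+1}\cdot2Q^{-2}+Q^n/N\le1/(2Q).$$

Moreover $|\langle u,v'-v\rangle|\le Q/8$. Thus $|\ell(u)(k_{v'}-k_v)|_N\ge1/(2Q)$ whenever this inner product is nonzero.

Write $v=\sum_{j<L}R^jv^{(j)}$ in base $R$, and define

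$$\Phi(x)=\Big(\frac1{2Q}\sum_{j<2Q}e(jx)\Big)^R,\qquad f(k)=\prod_{j<L}\Phi\big(\ell(v^{(j)})(k-k_v)/N\big).$$

We have $|\Phi|\le1$ everywhere, and $|\Phi|\le2^{-R}\le1/N$ at distance at least $1/(2Q)$ from $\mathbb Z$. For $v'\in V\setminus\{v\}$ we have $\langle v,v'-v\rangle=-\|v'-v\|^2/2\ne0$, so some $\langle v^{(j)},v'-v\rangle$ is nonzero. Therefore $|f(k_{v'})|\le1/N$, whereas $f(k_v)=1$.

The function $f$ has at most $(2QR)^L\le s$ terms, and the absolute values of its coefficients sum to at most 1. Since $|V|\le N^{L/(L+2)}$, Lemma 1 applies with $H_k^+=f(k)$ and $\boldsymbol h^-=0$. □

## 3. SIMULTANEOUS CANCELLATION IN SUMS OF SHIFTS

We now prepare the upper bound. Suppose many short sums $\sum_jc_j\omega^{\ell_jk}$ nearly vanish on a common set of frequencies $k$. We show that, in many of these sums, two terms have almost constant relative phase on a large subset.

The idea is a descent on dimension. If the phase vectors lie near sets of dimension $d$, integer relations among the $\ell_j$ force them onto algebraic sets of dimension $d$. An exponential sum can vanish on a $d$-dimensional piece of such a set only if a phase difference is constant there. Otherwise the dimension drops. The counting theorem of [14] needs a precision that is a large power of the denominator, while we have only $N^{-\delta}$. We compensate by treating many sums at once, which makes the integer relations short.

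*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, see [19]. Semialgebraic sets and the restrictions of $e(x)$ to bounded intervals are definable. Definability is preserved by Boolean operations and projections, and points can be chosen definably from the nonempty members of a definable family. Definable maps do not increase dimension. The union of a definable $n$-parameter family of sets of dimension at most $d$ has dimension at most $n+d$. We need three further results.

**Parametrization** [13, Section 5]. Fix $\mu$ and a definable family of subsets of a bounded box, each of dimension at most $n$. Each member is the union of the images of $O(1)$ maps of class $C^\mu$ on $(0,1)^n$ whose derivatives up to order $\mu$ are $O(1)$. The maps depend definably on the member. In particular, each member meets $O(r^{-n})$ cubes of a grid of mesh $r\le1$.

**Uniform Łojasiewicz inequality** [14, Theorem 8 followed by Lemma 11]. Let $X\subseteq\mathbb R^n\times\mathbb R^t$ be compact and definable, and let $f:X\to\mathbb R$ be continuous and definable. Put $V_y=\{x:(y,x)\in X,\ f(y,x)=0\}$. There are a rational $\beta>0$, an $\eta_0>0$ and an integer $M$ with the following property. For every $y$ and $0<\eta\le\eta_0$ there are $y_1,\dots,y_M$ such that every $x$ with $(y,x)\in X$ and $|f(y,x)|\le\eta$ is within $\eta^\beta$ of $V_{y_1}\cup\dots\cup V_{y_M}$.

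**Ax's theorem** [20]. If analytic algebraic functions on a ball are $\mathbb Q$-linearly independent modulo constants, then their exponentials are algebraically independent over $\mathbb C$.

Consequently, if $\varphi_1,\dots,\varphi_t$ are analytic algebraic functions and no difference of two of them is constant, then the $e(\varphi_j)$ are linearly independent. Indeed, they are constant multiples of distinct Laurent monomials in algebraically independent exponentials.

Fix $t\ge2$, $0\le d\le t$ and $g\ge1$. A *frame* $P$ assigns to each $(d+1)$-element set $T\subseteq[t]$ a real polynomial in the variables $(x_j)_{j\in T}$, of degree at most $g$ and with coefficient norm 1. The common zero set $W_P\subseteq[0,1]^t$ has dimension at most $d$. For $d=t$ the frame is empty and $W_P=[0,1]^t$.

**Lemma 4.** There are $\beta>0$, a definable family of sets $Z(P,c,\eta)\subseteq[0,1]^t$ of dimension less than $d$ (empty if $d=0$), and a definable family of finite sets $Y(P,c,\eta)\subseteq[-1,1]$ with the following property. Let $\eta>0$ be small in terms of $t,d,g$, and let $c\in\mathbb C^t$ be a unit vector. If $x\in W_P$ and $|\sum_jc_je(x_j)|\le\eta$, then $x$ is within $\eta^\beta$ of $Z(P,c,\eta)$, or some $x_j-x_{j'}$ with $j\ne j'$ is within $\eta^\beta$ of $Y(P,c,\eta)$.

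**Proof.** Consider first the exact zero set $V=\{x\in W_P:\sum_jc_je(x_j)=0\}$. Let $Y_0(P,c)$ be the set of all $y$ for which some slice $V\cap\{x_j-x_{j'}=y\}$ with $j\neq j'$ has dimension $d$. This set is definable, and it is finite because $\dim V\le d$. Let $Z_0(P,c)$ be $V$ with these slices removed.

Suppose $Z_0$ had dimension $d$. Decomposing the semialgebraic set $W_P$ into analytic semialgebraic cells, we find that $Z_0$ contains the image of a $d$-dimensional ball under an injective analytic algebraic map $\varphi$. On this ball $\sum_jc_je(\varphi_j)=0$, so some $\varphi_j-\varphi_{j'}$ is constant. The image then lies in a removed slice, a contradiction.

Now apply the uniform Łojasiewicz inequality to $|\sum_jc_je(x_j)|$ on the compact set $\{(P,c,x):x\in W_P\}$. Choose the parameters $y_1,\dots,y_M$ definably in $(P,c,\eta)$. Let $Z$ and $Y$ be the unions of the corresponding sets $Z_0$ and $Y_0$. Halving $\beta$ absorbs the factor 2 that arises for differences of coordinates. □

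The next lemma contains the arithmetic.

**Lemma 5.** Fix $t,d,g$ as above, $\theta,\gamma\in(0,1]$, and a multiple $p$ of 4 with $p\ge12g/\gamma$. Put $n=tp$ and $n'=(d+\frac14)p$. Let $\ell_1,\dots,\ell_n\in\mathbb Z_N$ and $x(k)=(\{\ell_jk/N\})_{j\in[n]}$. Suppose that on a set $K\subseteq\mathbb Z_N$,

$$x(k)=\Psi\big(N^{-\theta/p}y(k)\big)+N^{-\gamma}y'(k),\tag{2}$$

where $\Psi:\mathbb R^{n'}\to\mathbb R^n$ is a polynomial map with degree and coefficients $O(1)$, and $y(k),y'(k)=O(1)$. Then, for large $N$, the polynomials of degree at most $gp$ in $x(k)$ span a space of functions on $K$ of dimension at most

$$\big(C_1(t,\theta)\,g^{d+1/2}\big)^p,$$

where $C_1$ depends only on $t$ and $\theta$.

**Proof.** The lattice $\{u\in\mathbb Z^n:\sum_ju_j\ell_j\equiv0\bmod N\}$ has index at most $N$. Its successive minima in the maximum norm are at least 1, and by Minkowski's second theorem their product is at most $N$. Hence it contains $n-p/4$ independent vectors $u$ with entries bounded by $N^{4/p}$. The corresponding linear forms $\langle u,x(k)\rangle$ take integer values.

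Form the integer matrix whose rows are the monomials of degree at most $gp$ in these forms, evaluated on $K$. By (2), each row is a polynomial in $N^{-\theta/p}y$ and $N^{-\gamma}y'$ of degree $O(1)$, with coefficients $O(N^{4g})$. Terms of degree above $E=\lfloor12gp/\theta\rfloor$ in $y$, or above $p$ in $y'$, contribute $O(N^{-8g})$. The matrix is therefore the sum of a matrix with entries $O(N^{-8g})$ and a matrix with entries $O(N^{4g})$ and rank at most

$$\rho=\binom{E+n'}{n'}\binom{p+n}{n}\le(147g/\theta)^{n'}\,2^{(t+1)p}.$$

Expand a minor of order $2\rho$ multilinearly in its rows. A nonzero term takes at most $\rho$ rows from the matrix of low rank, so the minor is $O(N^{-4g\rho})$. Being an integer, it vanishes. The integer matrix thus has rank less than $2\rho$.

Finally, complete the forms to a basis by adding $p/4$ further linear forms. This multiplies the dimension by at most $\binom{gp+p/4}{p/4}\le(15g)^{p/4}$, and the claim follows. □

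We can now carry out the descent. For the induction in Section 4, the weights must be allowed to vary with $k$ through boundedly many parameters.

**Theorem 6.** Fix $t\ge2$, $R\ge1$, $\Lambda\ge1$ and $\delta,\varepsilon\in(0,1]$. There is an integer $D$ such that the following holds for large $N$. Let $K\subseteq\mathbb Z_N$ be nonempty and let $v:K\to\mathbb R^R$. For each $i\in[D]$, let $\ell_{i1},\dots,\ell_{it}\in\mathbb Z_N$ and let $\alpha_i:\mathbb R^R\to\mathbb C^t$ be $\mathbb R$-linear. Suppose that $c_i(k)=\alpha_iv(k)$ is nonzero and

$$\Big|\sum_jc_{ij}(k)\,\omega^{\ell_{ij}k}\Big|\le N^{-\delta}\|c_i(k)\|\qquad(i\in[D],\ k\in K).$$

Then there are $K'\subseteq K$ with $|K'|\ge N^{-\varepsilon}|K|$, a set $I\subseteq[D]$ with $|I|\ge\Lambda$, and $j\ne j'$ such that

$$|(\ell_{ij}-\ell_{ij'})(k-k')|_N\le N^{-\Lambda/|I|}\qquad(i\in I,\ k,k'\in K').\tag{3}$$

**Proof.** *Constants.* Put $\varepsilon_1=\varepsilon/(t+3)$ and $G=\lceil2\cdot4^{t+1}t^3\Lambda/\varepsilon_1\rceil$. For an integer $p_t$ to be chosen, put

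$$p_d=(8t)^{t-d}p_t,\qquad D=Gp_0,\qquad\theta_d=\frac{\varepsilon_1p_d}{tD}\qquad(0\le d\le t).$$

The $\theta_d$ do not depend on $p_t$. So we can first choose $g$ such that, for all $d$,

$$h_d:=\binom{g+d+1}{d+1}>C_1(t,\theta_d)\,g^{d+1/2}.\tag{4}$$

Next take $\beta\le1$ valid in Lemma 4 for all $d$, and put $\gamma=\beta\delta$. Last, let $p_t$ be a multiple of 4 with $p_t\ge\max(R,12g/\gamma)$.

Every definable set below belongs to one of finitely many definable families that do not depend on $N$. The maps $\alpha_i$, the number $N^{-\delta}$ and all polynomial coefficients enter only as real parameters. The implied constants are therefore uniform.

*Stages.* Write $x_i(k)=(\{\ell_{ij}k/N\})_{j\in[t]}$ and $x_S=(x_i)_{i\in S}$. We shrink $K$ repeatedly, keeping its name. At stage $d$ we have

- a set $I_d\subseteq[D]$ with $|I_d|\ge4^{d-t}D$,
- a map $\xi:K\to\mathbb R^{p_d/4}$, and
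- for each $i\in I_d$, a definable family of sets $Z_i(\xi)\subseteq[0,1]^t$ of dimension at most $d$,

such that every $x_i(k)$ is within $N^{-\gamma}$ of a point $z_i(k)\in Z_i(\xi(k))$. We start at stage $t$ with $I_t=[D]$ and $Z_i=[0,1]^t$. Consider stage $d$, and write $p=p_d$.

*Localization.* For $S\subseteq I_d$ let $Z_S=\bigcup_\xi\prod_{i\in S}Z_i(\xi)$. If $|S|=p$, this set has dimension at most $n'=(d+\frac14)p$. Put $r=N^{-\varepsilon_1/(tD)}=N^{-\theta_d/p}$, and parametrize each such $Z_S$ to a fixed order $\mu$ with $r^\mu\le N^{-\gamma}$.

For each point of $Z_{I_d}$ and each $S$ of size $p$, choose definably a map of this parametrization and a parameter in $(0,1)^{n'}$ that represent the projection of the point to $Z_S$. Together these choices form one bounded definable map on $Z_{I_d}$. Its image has dimension at most $tD$, so it meets $O(r^{-tD})=O(N^{\varepsilon_1})$ grid cubes of mesh $r$.

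Shrinking $K$ by this factor, we may assume that, for every $S$, all points $(z_i(k))_{i\in S}$ use the same map and have parameters in one cube of side $r$. Taylor's formula now gives (2) for $x_S$. Thus Lemma 5 holds for all $S\subseteq I_d$ of size $p$ simultaneously, and it remains valid when $K$ shrinks further.

*Removing large zero sets.* Suppose a real polynomial of degree at most $gp$ in $x_{I_d}(k)$ vanishes on at least a fraction $1/(2^{t+1}D)$ of $K$, but not on all of $K$. Then replace $K$ by its zero set. Each replacement lowers the dimension of the space of such polynomial functions on $K$. After $O(1)$ replacements none is possible, and $K$ has shrunk by a constant factor.

*Algebraic relations.* Start with $S=\emptyset$ and the space $U$ of real constant functions on $K$. For $i\in I_d\setminus S$ and a $(d+1)$-element set $T\subseteq[t]$, let $m_1,\dots,m_{h_d}$ be the monomials of degree at most $g$ in $(x_{ij})_{j\in T}$. Consider the linear map

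$$(u_1,\dots,u_{h_d})\longmapsto\sum_nu_nm_n\tag{5}$$

from $U^{h_d}$ to the functions on $K$. If it is injective for some $i$ and $T$, add $i$ to $S$, replace $U$ by the image, and repeat.

At all times $\dim U=h_d^{|S|}$, and $U$ consists of polynomials of degree at most $g|S|$ in $x_S$. By Lemma 5 and (4), the process stops with $|S|<p$.

For every remaining pair $(i,T)$, choose a nonzero element of the kernel of (5). By the previous step, its components vanish simultaneously on less than a fraction $1/(2^{t+1}D)$ of $K$. Discard these points for all pairs, which removes at most half of $K$. After normalization, the kernel elements give frames $P_i(x_S(k))$, semialgebraic in $x_S(k)$, with

$$x_i(k)\in W_{P_i(x_S(k))}\qquad(i\in I_d\setminus S,\ k\in K).$$

*Descent.* Apply Lemma 4 to these frames, with $c=c_i(k)/\|c_i(k)\|$ and $\eta=N^{-\delta}$. The resulting sets $Z$ and $Y$ depend on $k$ only through $\xi'(k)=(v(k),x_S(k))$, which has at most $2tp_d$ coordinates. We take these sets to be empty at parameters where a normalization is undefined. Shrinking $K$ by a constant factor, we may assume that for each $i$ the same alternative, with the same pair $(j,j')$, holds for all $k$. Note that $|I_d\setminus S|\ge|I_d|/2$.

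If the first alternative holds for at least half of $I_d\setminus S$, then $d>0$. Since $2tp_d=p_{d-1}/4$, we have reached stage $d-1$.

Otherwise the second alternative holds with a common pair $(j,j')$ on a set $I$ with

$$|I|\ge|I_d|/(4t^2)\ge2t\Lambda p_0/\varepsilon_1.$$

The vectors $(x_{ij}(k)-x_{ij'}(k))_{i\in I}$ then lie within $N^{-\gamma}$ of a definable set of dimension at most $2tp_0$, namely the union over $\xi'$ of products of finite sets. Put $\rho=N^{-\Lambda/|I|}$. This set meets $O(\rho^{-2tp_0})=O(N^{\varepsilon_1})$ cubes of mesh $\rho/2$. As $N^{-\gamma}\le\rho^2$, the frequencies assigned to the most popular cube satisfy (3).

There are at most $t+1$ stages. In total, $K$ has shrunk by a factor $O(N^{(t+2)\varepsilon_1})\le N^\varepsilon$. □

## 4. SPARSE FILTERS ISOLATE FEW FREQUENCIES

This section shows that constructions like those of Section 2 cannot reach polynomial size when the sparsity is fixed. We merge the terms of the filters one at a time. In exchange, the weights become matrices of bounded rank.

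A *$(t,R,C,\delta)$-system* consists of a set $K\subseteq\mathbb Z_N$ with $|K|\ge N^\delta$, shifts $\ell_{ij}\in\mathbb Z_N$ for $i\in K$ and $j\in[t]$, and complex $K\times K$ matrices $c_1,\dots,c_t$. Each matrix has rank at most $R$ and entries of absolute value at most $N^C$. We require

$$\Big|\sum_{j=1}^tc_j(i,k)\,\omega^{\ell_{ij}k}-\mathbf 1_{i=k}\Big|\le N^{-\delta}\qquad(i,k\in K).\tag{6}$$

We will use a standard fact about sumsets.

**Averaging principle.** For nonempty $X,Y\subseteq\mathbb Z_N$ there is $X'\subseteq X$ with $|X'|\ge|X||Y|/|X+Y|$ and $X'-X'\subseteq Y-Y$. To see this, take a most frequent value of $x+y$ and collect the $x$ that occur in its representations.

**Theorem 7.** Fix $t,R,C\ge1$ and $\delta\in(0,1]$. For large $N$ there is no $(t,R,C,\delta)$-system.

**Proof.** We use induction on $t$, for all $R,C,\delta$ at once. Suppose a system is given, and write $c(i,k)=(c_j(i,k))_{j\in[t]}$.

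**(a)** *Cancellation is frequent.* Call $(i,k)$ *cancelling* if $i\ne k$ and $\|c(i,k)\|\ge1/(2tR)$. By (6), such a pair satisfies

$$\Big|\sum_jc_j(i,k)\,\omega^{\ell_{ij}k}\Big|\le N^{-\delta/2}\|c(i,k)\|.\tag{7}$$

The matrix $(\|c(i,k)\|^2)$ has rank at most $tR^2$, and its diagonal entries are at least $1/(4t)$ by (6). A principal submatrix of order $tR^2+1$ is singular, so it is not strictly diagonally dominant. It therefore contains a cancelling pair.

By averaging, in every $K_0\subseteq K$ with more than $tR^2$ elements, a fraction $\Omega(1)$ of all pairs is cancelling. For $t=1$, (7) is impossible, which starts the induction. From now on let $t\ge2$.

**(b)** *Small phases on a rectangle.* We claim that for every $\varepsilon>0$ there is $\gamma>0$ with the following property. Every such $K_0$ has subsets $I,X$ of size at least $N^{-\varepsilon}|K_0|$ such that, for some $j\ne j'$, the elements $u_i=\ell_{ij}-\ell_{ij'}$ satisfy

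$$|u_i(k-k')|_N\le N^{-\gamma}\qquad(i\in I,\ k,k'\in X).\tag{8}$$

Put $L=\lceil4/\varepsilon\rceil$ and $\Lambda=2L+4$. The rank condition lets us write $c(i,k)=\alpha_iv(k)$ with $v(k)\in\mathbb R^{2tR}$. Let $D$ be given by Theorem 6 for the parameters $t$, $2tR$, $\Lambda$, $\delta/2$ and $1/L$.

Choose $i_1,\dots,i_D\in K_0$ independently and uniformly. By (a) and Jensen's inequality, the expected fraction of $k\in K_0$ for which all $(i_n,k)$ are cancelling is $\Omega(1)$. Hence this fraction is $\Omega(1)$ with probability $\Omega(1)$. Apply Theorem 6 to these tuples, and fix the most frequent index set and pair $(j,j')$ in its conclusion. Let $p$ be the size of that index set, so that $\Lambda\le p\le D$, and put $Q=N^{1/p}\le N^{1/L}$.

A fraction $\Omega(1)$ of all tuples $(i_1,\dots,i_p)\in K_0^p$ is then *good*, meaning that some $X_0\subseteq K_0$ of size $\Omega(N^{-1/L}|K_0|)$ satisfies

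$$|u_{i_n}x|_N\le Q^{-\Lambda}\qquad(n\in[p],\ x\in X_0-X_0).$$

Since $(\lfloor Q\rfloor+1)^p>N$, the pigeonhole principle gives each good tuple a relation in $\mathbb Z_N$ of the form

$$q\,u_{i_b}=\sum_{n<b}r_nu_{i_n},\qquad1\le q\le Q,\quad|r_n|\le Q,$$

with integer coefficients and $b\in[p]$. By averaging, we can fix $b$, $q$ and $i_1,\dots,i_{b-1}$ so that the values of $i_b$ occurring with these data form a set $I$ of size $\Omega(|K_0|/Q)$. Take $X_0$ from one good tuple with these data. Then

$$|qu_ix|_N\le pQ^{1-\Lambda}\le Q^{2-\Lambda}\qquad(i\in I,\ x\in X_0-X_0).$$

It remains to remove the factor $q$. The sets

$$E_n=\{x\in\mathbb Z_N:\ |qu_ix|_N\le Q^{2n-\Lambda}\text{ for all }i\in I\}$$

have between 1 and $N$ elements, so $|E_{n+1}|\le N^{1/L}|E_n|$ for some $n\in[L]$. Let $Y=\{qx:x\in E_n\}$. Multiplication by $q$ on the cyclic group $\mathbb Z_N$ has a kernel of size at most $q$, so $|Y|\ge|E_n|/Q$.

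For $k_0\in X_0$ we have $X_0-k_0+Y\subseteq E_{n+1}$. The averaging principle therefore gives $X\subseteq X_0$ of size $\Omega(N^{-3/L}|K_0|)$ with $X-X\subseteq Y-Y$. Finally, $|u_iy|_N\le Q^{2n-\Lambda}\le Q^{-4}$ for $i\in I$ and $y\in Y$. This proves (8) with $\gamma=1/D$.

**(c)** *Small phases on a square.* To use the diagonal in (6), we need the two sides of the rectangle to coincide. Put $M=\lceil4/\delta\rceil$ and $\varepsilon=\delta/(4M)$. Starting from $X^{0}=K$, apply (b) repeatedly to obtain $I^n,X^n\subseteq X^{n-1}$ for $n\in[M]$. All these sets have at least $N^{3\delta/4}$ elements.

Let $S_n=X^n+X^{n+1}+\dots+X^M$. Since $|S_0|\le N$, some $n\in[M]$ has $|S_{n-1}|\le N^{1/M}|S_n|$. Also $I^n+S_n\subseteq S_{n-1}$. The averaging principle gives $K^*\subseteq I^n$ with $|K^*|\ge N^{\delta/2}$ and $K^*-K^*\subseteq S_n-S_n$.

Each element of $S_n-S_n$ is a sum of at most $M$ elements of $X^n-X^n$. With the pair $(j,j')$ from the $n$th application of (b), we conclude that

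$$|u_i(k-k')|_N\le MN^{-\gamma}\qquad(i,k,k'\in K^*).$$

**(d)** *Merging two terms.* Fix $k_0\in K^*$. For $i,k\in K^*$, let $\Theta(i,k)$ be the real number of absolute value at most $MN^{-\gamma}$ that is congruent to $u_i(k-k_0)/N$ modulo 1.

Any $\lceil2/\gamma\rceil$ of the $u_i$ satisfy a nontrivial integer relation modulo $N$ with coefficients bounded by $N^{\gamma/2}$. The same combination of the rows of $\Theta$ has integer entries of size $O(N^{-\gamma/2})$, so it is zero. Hence $\Theta$ has rank $O(1)$.

A Taylor polynomial $P$ of fixed degree satisfies $|e(\Theta(i,k))-P(\Theta(i,k))|\le N^{-C-\delta}$. Moreover,

$$\omega^{\ell_{ij}k}=\omega^{\ell_{ij'}k}\,\omega^{u_ik_0}\,e(\Theta(i,k)).$$

On $K^*$, delete the $j$th term of (6) and replace $c_{j'}(i,k)$ by

$$c_{j'}(i,k)+c_j(i,k)\,\omega^{u_ik_0}P(\Theta(i,k)).$$

This changes the sum in (6) by at most $N^{-\delta}$. Rank is submultiplicative under entrywise products, so all the matrices have rank at most a constant $R'$. We have obtained a $(t-1,R',C+1,\delta/2)$-system, contradicting the induction hypothesis. □

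## 5. NOISY COMPRESSIVE RETRIEVAL OF SEVERAL SHIFTS

We sample frequencies according to their leverage scores, following the general approach of [8, 9]. Theorem 7 supplies the bound on the sum of these scores.

Rescale $\boldsymbol a$ and $\boldsymbol b$ so that $\|\boldsymbol a\|=1$. Define

$$\|\boldsymbol h\|_*^2=\|\boldsymbol a*\boldsymbol h\|^2+N^{-\nu}\|\boldsymbol h\|^2,\qquad\sigma_k=\max_{\boldsymbol h\ne0\ \ 2s\text{-sparse}}\frac{|A_kH_k|^2}{N\|\boldsymbol h\|_*^2},\qquad\tau=\sum_k\sigma_k.$$

Note that $\sigma_k=0$ only if $A_k=0$, and that $\tau\ge1/2$.

**Corollary 8.** For fixed $s$ and $\nu$ we have $\tau=N^{o(1)}$, uniformly in $\boldsymbol a$.

**Proof.** Fix $\delta\in(0,1]$ and suppose $\tau\ge N^\delta$. Put $\mu_k=|A_k|^2/N\le1$. We have $\sigma_k\le1$ and $\sigma_k\le2sN^\nu\mu_k$.

Indices with $\sigma_k<1/N$ contribute at most 1 to $\tau$. The others fall into $O(\log^2N)$ dyadic classes according to $\sigma_k$ and $\mu_k$. Hence there are a set $K_0$ and numbers $\sigma\le1$ and $\mu$ with $\sigma|K_0|\ge N^{0.9\delta}$ such that $\sigma\le\sigma_k\le2\sigma$ and $\mu\le\mu_k\le2\mu$ on $K_0$.

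For $i\in K_0$, take a vector $\boldsymbol h^i$ attaining $\sigma_i$, scaled so that $H_i^i=1$. Then $\|\boldsymbol h^i\|_*^2=\mu_i/\sigma_i$, which gives

$$\sum_{k\in K_0}|H_k^i|^2\le2/\sigma,\qquad\|\boldsymbol h^i\|^2\le N^{\nu+1}.$$

Join distinct $i,k\in K_0$ if $|H^i_k|$ or $|H^k_i|$ exceeds $N^{-\delta/4}$. This graph has average degree at most $4N^{\delta/2}/\sigma$. By Turán's theorem it has an independent set $K$ of size at least $\sigma|K_0|/(5N^{\delta/2})\ge N^{\delta/4}$.

The shifts and weights of the $\boldsymbol h^i$ with $i\in K$ form a $(2s,1,\nu+1,\delta/4)$-system. For large $N$ this contradicts Theorem 7. □

The retrieval method draws $k_1,\dots,k_m$ independently with probabilities $p_k=\sigma_k/\tau$. It returns an $s$-sparse minimizer $\widehat{\boldsymbol h}$ of

$$\widetilde J(\boldsymbol h)=\frac1m\sum_{n=1}^m\frac{|B_{k_n}-A_{k_n}H_{k_n}|^2}{Np_{k_n}}+N^{-\nu}\|\boldsymbol h\|^2.$$

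**Theorem 9.** Fix $s\ge1$, $\nu\ge1$ and $\varepsilon>0$. For every nonzero reference $\boldsymbol a\in\mathbb C^N$, this method has factor $1+\varepsilon$ for the objective (1) with

$$m=O(\tau^2\log N)=N^{o(1)}$$

samples. The bound is uniform in $\boldsymbol a$.

**Proof.** Let $\boldsymbol h^\circ$ be an $s$-sparse minimizer of $J$, and put $J^\circ=J(\boldsymbol h^\circ)$. If $J^\circ=0$, then $\boldsymbol b=0$ and $\widehat{\boldsymbol h}=0$. Otherwise, for a random index $k$ with distribution $(p_k)$, define

$$\phi_{\boldsymbol g}=\frac{A_kG_k}{\sqrt{Np_k}},\qquad\psi=\frac{B_k-A_kH^\circ_k}{\sqrt{Np_kJ^\circ}}.$$

Then $\mathbb E|\psi|^2\le1$, and $|\phi_{\boldsymbol g}|\le\sqrt\tau\,\|\boldsymbol g\|_*$ for every $2s$-sparse $\boldsymbol g$. Let $\Delta$ denote the sample mean minus the expectation. For $\boldsymbol h=\boldsymbol h^\circ+\boldsymbol g$, expanding the squares gives

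$$\big(\widetilde J(\boldsymbol h)-\widetilde J(\boldsymbol h^\circ)\big)-\big(J(\boldsymbol h)-J^\circ\big)=\Delta|\phi_{\boldsymbol g}|^2-2\sqrt{J^\circ}\,\mathrm{Re}\,\Delta(\phi_{\boldsymbol g}\overline\psi).\tag{9}$$

Define $\zeta$ by $24s\zeta=\varepsilon/(1+\varepsilon)$, and put $\theta=21\sqrt\tau/\zeta$. Write $\psi=\psi_1+\psi_2$, where $\psi_1=\psi$ if $|\psi|\le\theta$ and $\psi_1=0$ otherwise. Then $\mathbb E|\psi_2|\le1/\theta$. By Markov's inequality, the sample mean of $|\psi_2|$ is at most $20/\theta$ with probability at least $19/20$. In that event $|\Delta(\phi_{\boldsymbol g}\overline{\psi_2})|\le\zeta\|\boldsymbol g\|_*$ for all $2s$-sparse $\boldsymbol g$.

For each of the at most $N^{2s}$ supports of size $2s$, choose a basis that is orthonormal for $\|\cdot\|_*$. For vectors $\boldsymbol g,\boldsymbol g'$ of one such basis, the variables $\phi_{\boldsymbol g}\overline{\phi_{\boldsymbol g'}}$ and $\phi_{\boldsymbol g}\overline{\psi_1}$ are $O(\tau)$. By Hoeffding's inequality and a union bound, $m=O(\tau^2\log N)$ samples make $|\Delta|\le\zeta$ for all of these variables with probability at least $19/20$.

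When both events hold, expansion in the bases shows that every $2s$-sparse $\boldsymbol g$ satisfies

$$\big|\Delta|\phi_{\boldsymbol g}|^2\big|\le2s\zeta\|\boldsymbol g\|_*^2,\qquad|\Delta(\phi_{\boldsymbol g}\overline\psi)|\le4s\zeta\|\boldsymbol g\|_*.$$

For $s$-sparse $\boldsymbol h$ we have $\|\boldsymbol h-\boldsymbol h^\circ\|_*^2\le2J(\boldsymbol h)+2J^\circ\le4J(\boldsymbol h)$. So (9) is at most $24s\zeta J(\boldsymbol h)$ in absolute value. Since $\widetilde J(\widehat{\boldsymbol h})\le\widetilde J(\boldsymbol h^\circ)$, we obtain $J(\widehat{\boldsymbol h})-J^\circ\le24s\zeta J(\widehat{\boldsymbol h})$. This is equivalent to $J(\widehat{\boldsymbol h})\le(1+\varepsilon)J^\circ$. □

Theorem 9 also gives a criterion for exact recovery of the delays. Let $\boldsymbol b=\boldsymbol a*\boldsymbol h+\boldsymbol z$ with $\boldsymbol h$ being $s$-sparse, and take $\varepsilon\le1$. With probability at least $9/10$, the triangle inequality yields

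$$\|\boldsymbol a*(\widehat{\boldsymbol h}-\boldsymbol h)\|\le3\big(\|\boldsymbol z\|^2+N^{-\nu}\|\boldsymbol a\|^2\|\boldsymbol h\|^2\big)^{1/2}.$$

The shifts are therefore found exactly whenever every $s$-sparse pattern with a different set of shifts produces a signal farther than this from $\boldsymbol a*\boldsymbol h$.

The scores $\sigma_k$ can be precomputed with $N^{2s+O(1)}$ arithmetic operations by running through all supports. Decoding in the same way takes $N^{s+o(1)}$ operations. The table summarizes the number of coefficients needed for the worst reference and any fixed factor $\kappa>1$.

| number of shifts | lower bound | upper bound |
|---|---|---|
| fixed $s\ge2$ | $\exp\big(\Omega((\log\log N)^2/\log\log\log N)\big)$ | $N^{o(1)}$ |
| $s\ge(\log N)^{C(\delta)}$ | $N^{1-\delta}$ | $N$ |

## 6. CONCLUSION

We have shown that a fixed number of noisy echoes of any known signal can be fitted almost optimally from $N^{o(1)}$ Fourier coefficients, up to a polynomially small ridge term. For indices chosen independently of the received signal, this cannot be improved to a polylogarithmic count, even for two echoes. With polylogarithmically many echoes, $N^{1-\delta}$ coefficients can be necessary. Both lower bounds hold at prime lengths too, where $2s$ coefficients suffice without noise. It remains open to find the exact growth rate for fixed $s$, to remove the ridge term, and to decode faster than by exhaustive search.
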